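# Sublinear-Time DFA Minimization with Linearly Many Processors via Automata Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic finite automata can be minimized in near-linear sequential time and in polylogarithmic parallel time. However, the known fast parallel algorithms for general automata do at least quadratic work, so none takes time $n^{1-\varepsilon}$ with one processor per transition. This work gives a zero-error randomized algorithm that, for any $1\le s\le\sqrt n$, minimizes an automaton with $n$ states and $k$ letters in depth $\tilde O(n/s)$ and work $kn^{1+o(1)}s^3$. With one processor per transition, it takes time $n^{3/4+o(1)}$. The algorithm performs $s$ refinement steps at once by reading them off an embedding of the states, which it compresses using sampled pairs.

## 1 Introduction

Minimizing a Deterministic Finite Automaton (DFA) amounts to finding its bisimilar states. Hopcroft (1971) solved this problem in time $O(kn\log n)$, and Cho and Huynh (1992) placed it in NC. Yet it has remained open whether a linear number of processors gives a polynomial speedup over Hopcroft's algorithm, even for two letters.

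Both standard approaches meet a barrier. Parallel partition refinement needs $\Omega(n)$ steps regardless of the number of processors (Groote et al., 2023). Searching the graph of state pairs is fast, but that graph has $n^2$ vertices. Martens and Wijs (2024) ask whether an algorithm outside the refinement framework can do better, and remark that substantially reducing the processor count of the pair-graph method seems hard. Heemstra et al. (2025) repeat the question.

Yalcinkaya et al. (2025) avoid a table of pairs in a different setting, task representation for reinforcement learning. They give each automaton an embedding so that equal embeddings mean bisimilar automata. They fit it to a bisimulation metric by running sampled pairs forward under common inputs, and then freeze it for repeated use.

In this work, we turn that idea into an exact algorithm. Our embedding is random and linear, and it looks $s$ letters ahead. Running sampled pairs forward tells us which parts of it can be merged. The compressed embedding stays frozen for many rounds, and a pseudometric on pairs controls the cost of updating it.

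**Contributions.** We define the embedding in Section 3 and show how to maintain it in Section 4. The main technical step is Lemma 3, a sampling bound that holds along an entire sequence of refinements. Theorem 1 gives the work–depth tradeoff. Corollary 1 deduces time $n^{3/4+o(1)}$ on $kn$ processors for both minimization and equivalence testing. To our knowledge, this is the first algorithm for either problem on general DFAs with depth $n^{1-\Omega(1)}$ and work $kn^{2-\Omega(1)}$.

**Related Work.** Parallel refinement algorithms were given by Ravikumar and Xiong (1996), Tewari et al. (2002), and Martens et al. (2021). The best worst-case time with $kn$ processors is $O(n)$; see Martens and Wijs (2024). For one letter, JáJá and Ryu (1994) achieve logarithmic time and near-linear work. Faster parallel reachability (Jambulapati et al., 2019; Ashvinkumar et al., 2026; Kogan and Parter, 2026) can be applied to the pair graph, but does not remove its quadratic size. Work–depth tradeoffs for explicit graphs go back to Ullman and Yannakakis (1991) and Spencer (1997).

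We borrow several tools. Random linear evaluation of automata appears in Kiefer et al. (2011), and propagating only a spanning forest of pairs is due to Hopcroft and Karp (1971). Naming sets by their least element in a random order follows Cohen (1997). Summing sketches over components follows Ahn et al. (2012) and Kapron et al. (2013). For a single partition, Lemma 3 is a version of the sampling lemma of Karger et al. (1995). Its proof uses a minimizer similar to those in strength decompositions of submodular functions (Quanrud, 2024).

## 2 Background

**Notation.** $\tilde O$ hides factors polylogarithmic in $n$, and $\operatorname{avg}$ denotes a uniform average. "With high probability" (w.h.p.) means with probability at least $1-n^{-C}$ for any chosen constant $C$. We fix
$$\Gamma=\exp\big(C_0\sqrt{\ln n\,\ln\ln n}\big)=n^{o(1)}$$
for a sufficiently large constant $C_0$. We also fix a prime field $\mathbb F$ whose size is a sufficiently large polynomial in $n$. The unit row vectors of $\mathbb F^n$ are written $e_q$.

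### 2.1 Deterministic Finite Automata

**Definition 1 (DFA).** A DFA is a tuple $\langle Q,\Sigma,\delta,q_0,o\rangle$ with states $Q=\{1,\dots,n\}\subseteq\mathbb F$, an alphabet $\Sigma$ of size $k$, a transition table $\delta:Q\times\Sigma\to Q$, an initial state $q_0$, and an output $o(q)$ for each state. We write $qw$ for the state reached from $q$ by the word $w$.

Outputs may be accept/reject, three-valued, or any other values that fit in a machine word.

**Definition 2 (Bisimilarity).** Let $\operatorname{sep}(p,q)$ be the least length of a word $w$ with $o(pw)\ne o(qw)$, or $\infty$ if there is none. Write $p\sim_t q$ if $\operatorname{sep}(p,q)>t$. The states are **bisimilar**, written $p\sim q$, if $\operatorname{sep}(p,q)=\infty$.

**Assumption 1.** The number $n$ is sufficiently large, $k\le n^{O(1)}$, and some letter fixes every state.

Adding such a letter changes no value of $\operatorname{sep}$. With it,
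$$p\sim_{t+i}q\iff pw\sim_t qw\ \text{ for all }w\in\Sigma^i. \tag{1}$$
Hence, once two consecutive relations $\sim_t$ and $\sim_{t+1}$ agree, they equal $\sim$. This happens for some $t<n$ (Moore, 1956).

### 2.2 Parallel Computation

We use a randomized CRCW PRAM with $O(\log n)$-bit words. *Work* is the total number of operations, and *depth* is the length of the longest chain of dependent operations. An algorithm with work $W$ and depth $D$ runs on $P$ processors in time $\tilde O(W/P+D)$. Appendix A states the published data structures that we use.

## 3 Parallel DFA Minimization

**Problem 1.** Given a DFA, compute the classes of $\sim$ in time $n^{1-\Omega(1)}$ using $O(kn)$ processors.

The minimal DFA is the reachable part of the quotient by $\sim$. We represent the intermediate partitions by naming one state in each class.

**Definition 3 (Pivots).** Choose a uniformly random order $\prec$ on $Q$. The **pivot** $\pi_t(q)$ is the $\prec$-least state in the $\sim_t$-class of $q$. A state is **renamed** when its pivot changes. We also regard $\pi_t$ as a column vector over $\mathbb F$.

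**Lemma 1.** W.h.p., every state is renamed $O(\log n)$ times. Moreover, suppose we have $\pi_t$ and a set $W$ that is either $Q$ or $\{q:\pi_t(q)\ne\pi_{t'}(q)\}$ for some $t'<t$. Then $\pi_t$ can be updated to $\pi_{t+1}$ without error, in depth $\tilde O(1)$ and work
$$\tilde O\big(1+|W|+\operatorname{in}(W)+|W'|\big).$$
Here $\operatorname{in}(W)$ counts the transitions into $W$, and $W'$ is the set of newly renamed states.

All proofs for the main text appear in Appendix C. We call this update a *single step*. Single steps compute $\sim$ with $\tilde O(kn)$ work, but there may be linearly many of them.

### 3.1 Random Linear Automata Embeddings

**Definition 4 (Embedding).** Fix an integer $1\le s\le\sqrt n$. Choose independent uniform $\xi_{i,a}\in\mathbb F$ for $1\le i\le s$ and $a\in\Sigma$. Define $n\times n$ matrices by
$$e_qM_i=\sum_{a\in\Sigma}\xi_{i,a}\,e_{qa},\qquad N_0=I,\qquad N_i=M_1\cdots M_i.$$
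The **embedding** at time $t$ is $\phi_t=N_s\pi_t$.

**Lemma 2.** W.h.p., for all $t\le 3n$ and all states $p,q$,
$$\phi_t(p)=\phi_t(q)\iff p\sim_{t+s}q.$$

Thus one matrix–vector product replaces $s$ single steps. However, $N_s$ can have $n^2$ nonzero entries, and applying its factors in turn takes depth $s$. We need a cheaper way to read the embedding.

## 4 Maintaining Compressed Automata Embeddings

Put $d=s^2$ and $m=\lceil n/d\rceil$. The algorithm proceeds in *rounds*, where round $r$ passes from $\pi_{(r-1)s}$ to $\pi_{rs}$. Let $T=\lceil n/s\rceil+1$, and for $0\le r\le T$ let $[q]_r$ be the $\sim_{rs}$-class of $q$.

Let $\bar\pi$ be a recent pivot function. If few states have been renamed since then, the *deviation vector*
$$\Delta(q)=\phi_t(q)-\phi_t(\bar\pi(q)) \tag{2}$$
is sparse, so it can be recovered from a short linear sketch. Let $A$ be the random sketch matrix of Appendix B. It has $\tilde O(d)$ rows and $O(\log n)$ nonzero entries per column. From $A\Delta$, a decoder w.h.p. returns $\Delta$ if it has at most $d$ nonzero entries, and reports "dense" otherwise.

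The matrix taking $\pi_t$ to $A\Delta$ has only $\tilde O(nd)$ entries, but one change to $\bar\pi$ may alter all its columns. We therefore add together the columns of states that we predict will keep equal pivots. The predictions come from sampled pairs.

### 4.1 Probes and Residual Metrics

**Definition 5 (Probe).** A **probe** is a random sequence of pairs $x_r=(q,u_r)$, $0\le r\le T$. Its *owner* $q$ is uniform in $Q$, and its *partner* $u_0$ is uniform in $[q]_0$. If $u_{r-1}\in[q]_r$, then $u_r=u_{r-1}$. Otherwise the probe **changes** at $r$, and $u_r$ is drawn afresh, uniformly from $[q]_r$.

By induction, $u_r$ is uniform in $[q]_r$ given $q$. The expected number of changes is therefore
$$\sum_{r\ge1}\Big(1-\frac{|[q]_r|}{|[q]_{r-1}|}\Big)\le\sum_{r\ge1}\ln\frac{|[q]_{r-1}|}{|[q]_r|}\le\ln n. \tag{3}$$

**Definition 6 (Residual Metric).** Fix a *layer* $0\le i\le s$. For states $p,q$ and a subspace $S\subseteq\mathbb F^n$, let
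$$H(p,q)=\operatorname{span}\{e_{pw}-e_{qw}:w\in\Sigma^i\},\qquad \mu_S(p,q)=\dim\big(H(p,q)+S\big)-\dim S.$$

Since $H(p,q)\subseteq H(p,u)+H(u,q)$, the function $\mu_S$ is a pseudometric. It can only grow when $S$ shrinks. Intuitively, it counts the identifications of states, beyond those in $S$, needed for $p$ and $q$ to agree after $i$ letters.

**Lemma 3.** Fix a layer and $0\le j\le n$. Let $x,x^1,\dots,x^j$ be independent probes, and let $S_r=\sum_{l\le j}H(x^l_r)$. Then
$$\mathbb E\sum_{r:\,x_r\ne x_{r-1}}\Big(\mu_{S_{r-1}}(x_{r-1})+\mu_{S_r}(x_r)\Big)\le\frac{\Gamma n}{j+1}.$$

For one fixed $r$, symmetry among the probes gives $\mathbb E\,\mu_{S_r}(x_r)\le n/(j+1)$. The difficulty is that a probe might change exactly when its residual distance is large, and $S_r$ can repeatedly grow and shrink. The lemma shows that these effects cost only a factor $n^{o(1)}$.

### 4.2 Embedding Tables

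Take $m$ independent probes $x^1,\dots,x^m$, independent of $\prec$, $\xi$ and $A$.

**Definition 7 (Table).** The **table** $\mathcal T_r$ is defined as follows. Write $x^l_r=(p_l,q_l)$. For each layer $i$:

- $G_i$ is the multigraph on $Q$ with an edge $\{p_lw,q_lw\}$ labeled $(l,w)$ for every $l\le m$ and $w\in\Sigma^i$.
- $F_i$ is the minimum spanning forest of $G_i$ under the lexicographic order of labels.
- $R_i$ is the matrix with $e_qR_i=e_u$, where $u$ is the numerically least state in the component of $q$ in $G_i$.
- For each row $c$ of $A$,
$$\sigma_i^c=v^cN_iR_i,\qquad\text{where}\quad v^c=\sum_qA_{cq}\big(e_q-e_{\pi_{rs}(q)}\big).$$

The table consists of the forests $F_i$ and the vectors $\sigma^c_i$.

Neither $G_i$ nor $N_i$ is ever constructed. Lemma 3 implies that the table changes little.

**Lemma 4.** Fix a layer $i$. Along $\mathcal T_0,\dots,\mathcal T_T$, the expected total number of edge changes in $F_i$ is $\tilde O(\Gamma n)$. The expected total number of entry changes in all the vectors $\sigma_i^c$ is $\tilde O(\Gamma nd)$.

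A *refresh* turns $\mathcal T_r$ into a later table $\mathcal T_{r'}$, given the probes and pivots that have changed.

**Lemma 5.** Building $\mathcal T_0$ and performing a sequence of refreshes takes total expected work $\tilde O(\Gamma kns^3)$. The build and each refresh have depth $\tilde O(s)$ w.h.p. The refresh times may depend on the probes and on $\prec$.

### 4.3 Minimizing Automata by Decoding Embeddings

The algorithm computes $\pi_0$, draws the probes, builds $\mathcal T_0$, and sets $\bar\pi=\pi_0$. Round $r$ starts at $t=(r-1)s$ and uses the most recently computed table.

1. If every edge of $F_s$ joins states with equal current pivots, run the decoder on $(\sigma_s^c\pi_t)_c$.
2. **Fast round.** If the decoder was run and returned a vector $\Delta$, group the states with $\Delta(q)\ne0$ by $(\bar\pi(q),\Delta(q))$. Give each group its $\prec$-least member as pivot.
3. **Slow round.** Otherwise, perform $s$ single steps, advance the probes, refresh the table to $\mathcal T_r$, and set $\bar\pi=\pi_{rs}$.
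4. Stop if no state was renamed in this round.

**Lemma 6.** W.h.p., every round $r$ ends with the pivots $\pi_{rs}$. Moreover, round $r$ is slow exactly when some probe changes at $r$, or more than $d$ states satisfy $\pi_{rs}(q)\ne\bar\pi(q)$ for the $\bar\pi$ held at its start.

There are $O(n/s)$ fast rounds, each of polylogarithmic depth. In expectation there are $\tilde O(n/s^2)$ slow rounds, each of depth $\tilde O(s)$. Afterwards, all rounds can be checked concurrently, which removes the possibility of error.

**Theorem 1.** For every integer $1\le s\le\sqrt n$, a randomized algorithm computes the classes of $\sim$. Its output is always correct, and w.h.p. it has
$$\text{depth }\tilde O(n/s)\qquad\text{and}\qquad\text{work }\tilde O(\Gamma kns^3)=kn^{1+o(1)}s^3.$$
It also gives each state a label, of $O(\log n)$ words w.h.p., such that the labels of $p$ and $q$ determine $\operatorname{sep}(p,q)$.

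**Corollary 1.** For every fixed $0<\alpha\le2$, DFA minimization and DFA equivalence testing take time $n^{1-\alpha/4+o(1)}$ w.h.p. on $kn^\alpha$ processors. In particular, $kn$ processors suffice for time $n^{3/4+o(1)}$, which solves Problem 1.

## 5 Conclusion

We showed that a linear number of processors speeds up DFA minimization by a polynomial factor on every input. The algorithm replaces the graph of all pairs by a compressed embedding and a small sample of pairs. For every $\varepsilon>0$, it reaches depth $n^{1-\Omega(\varepsilon)}$ with work $kn^{1+\varepsilon}$, down to depth about $\sqrt n$. The bounds are asymptotic, and we have not implemented the algorithm. It remains open whether depth $n^{1-\Omega(1)}$ is possible with work $kn^{1+o(1)}$, and whether Problem 1 has a deterministic solution.

## Appendix A. Batch-Parallel Data Structures

Each structure below is initialized with near-linear work. It handles a batch of $b$ operations in depth $\tilde O(1)$ w.h.p. and expected amortized work $\tilde O(b)$, provided the operations are independent of its internal random choices.

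**Ordered sets** (Blelloch et al., 2016). Balanced search trees support insertion, deletion, search, and selection by rank. With path copying, old versions remain available and can be updated independently. This structure is deterministic.

**Dynamic forests** (Tseng et al., 2019). A forest with values on its vertices supports links, cuts, and value changes. A query returns the aggregate of a component under a fixed associative and commutative operation.

**Minimum spanning forests** (Tseng et al., 2022). The minimum spanning forest of a graph with distinct weights is maintained explicitly under edge insertions and deletions. Weights are only compared. Using strings of $O(s)$ words as weights therefore multiplies the work by $O(s)$ and the depth by $O(\log n)$. For a multigraph, we discard loops and pass on only the lightest edge between each two vertices, keeping the others in an ordered set.

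## Appendix B. Sparse Recovery

The following construction is standard; see, e.g., Cormode and Firmani (2014).

**Lemma 7.** There is a random matrix $A$ with $O(d\log n)$ rows and $O(\log n)$ nonzero entries per column, and a decoder with work $\tilde O(d)$ and depth $\tilde O(1)$, such that the following holds w.h.p. for each fixed $\Delta\in\mathbb F^n$. Given $A\Delta$, the decoder returns $\Delta$ if $|\operatorname{supp}\Delta|\le d$, and reports "dense" otherwise.

*Proof.* Choose $\Theta(\log n)$ independent random maps from $Q$ to $2d$ buckets, and independent uniform $z_q\in\mathbb F$. For each bucket $B$ of each map, three rows of $A$ compute
$$\beta_0=\sum_{q\in B}\Delta(q),\qquad\beta_1=\sum_{q\in B}q\,\Delta(q),\qquad\beta_2=\sum_{q\in B}z_q\Delta(q).$$
The bucket proposes the value $\beta_0$ at position $q$ if $\beta_0\neq0$, $q=\beta_1/\beta_0\in Q$, and $\beta_2=z_q\beta_0$.

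A bucket with exactly one nonzero entry proposes that entry. In any other bucket with $\beta_0\ne0$, the last test is a nontrivial linear equation in $z$, which holds with probability $1/|\mathbb F|$. So w.h.p. the proposals form $\Delta^\circ$, the restriction of $\Delta$ to those support elements that are alone in some bucket.

The decoder returns the proposed vector if it has at most $d$ nonzero entries and its inner product with $z$ equals $\sum_qz_q\Delta(q)$. The latter is the sum of $\beta_2$ over the buckets of one map. Since $\Delta^\circ$ is independent of $z$, this test rejects w.h.p. when $\Delta^\circ\ne\Delta$. If $|\operatorname{supp}\Delta|\le d$, each map isolates a given support element with probability at least $1/2$, so $\Delta^\circ=\Delta$ w.h.p. ∎

## Appendix C. Proofs of Theorems and Lemmas

### Proof of Lemma 1

Let $X_t$ be the $\sim_t$-class of $q$. Then $q$ is renamed at $t$ exactly when the least element of $X_{t-1}$ lies outside $X_t$. This event has probability $1-|X_t|/|X_{t-1}|$. It is independent of the relative order of $X_t$, which determines all later renamings. The events are thus independent, and their probabilities sum to at most $\ln n$, as in (3). A Chernoff bound and a union bound over $q$ prove the first claim.

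We store the pairs $(q,\pi(q))$ and $(\pi(q),q)$ in two ordered sets. This lets us look up pivots, and list or sample a class. Define
$$\operatorname{sig}(p)=\{(a,\pi_t(pa)):pa\in W\}.$$
We claim that states $p\sim_tq$ satisfy $p\sim_{t+1}q$ exactly when their signatures agree. If $W=Q$, this is (1). Otherwise, $\pi_{t'}(pa)=\pi_{t'}(qa)$ for every letter $a$, because $t'<t$. If neither successor is in $W$, their current pivots agree. If exactly one is, their current pivots differ. If both are, the signatures compare their current pivots. The claim follows from (1).

Scan the transitions into $W$, mark their sources, and build the signatures of the marked states. Group these states by pivot and signature. This takes near-linear work and polylogarithmic depth: sort each signature, then repeatedly replace adjacent pairs of symbols by integer names obtained by sorting.

Each class with a marked state splits into these groups and its unmarked remainder. Every part that misses the old pivot receives its least element as pivot. We list a class only when its remainder must be renamed, and in that case every listed state is marked or renamed. This gives the work bound. ∎

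### Proof of Lemma 2

Fix $\prec$. For $w=a_1\cdots a_s$, put $\xi_w=\prod_i\xi_{i,a_i}$. Then
$$\phi_t(p)-\phi_t(q)=\sum_{w\in\Sigma^s}\xi_w\big(\pi_t(pw)-\pi_t(qw)\big).$$
Distinct words give distinct monomials, so by (1) this polynomial in $\xi$ is identically zero exactly when $p\sim_{t+s}q$. A nonzero polynomial of degree $s$ vanishes at a uniform point with probability at most $s/|\mathbb F|$ (Schwartz, 1980). Take a union bound over $t,p,q$. ∎

### Proof of Lemma 3

If $j<4\ln n$, then (3) bounds the expectation by $2n\ln n$, which suffices. Otherwise, put $\kappa=j/(4\ln n)\ge1$. Let $\nu_r$ be the distribution of a probe's pair at time $r$.

**Step 1: a decreasing substitute for $S_r$.** Set $U_{-1}=\mathbb F^n$. For $r\ge0$, fix a subspace $U_r\subseteq U_{r-1}$ that minimizes
$$\dim U+\kappa\,\mathbb E_{y\sim\nu_r}\,\mu_U(y)$$
among all subspaces $U$ of $U_{r-1}$. These subspaces are deterministic and are used only in the analysis. Write $\mu_r=\mu_{U_r}$, so that $0=\mu_{-1}\le\mu_0\le\mu_1\le\cdots$.

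For any subspace $U\subseteq U_r$,
$$\mu_U(y)-\mu_r(y)=\dim(H(y)\cap U_r)-\dim(H(y)\cap U)=\dim\big(U+(H(y)\cap U_r)\big)-\dim U.$$
By minimality of $U_r$, the expectation of this quantity under $\nu_r$ is at least $(\dim U_r-\dim U)/\kappa$.

Start from the zero space and add the independent spaces $H(x^l_r)\cap U_r$ for $l=1,\dots,j$. Each addition multiplies the expected codimension in $U_r$ by at most $1-1/\kappa$. The resulting space lies in $S_r$, and its codimension $\zeta_r$ in $U_r$ satisfies $\mathbb E\,\zeta_r\le ne^{-j/\kappa}=n^{-3}$. Therefore
$$\mu_{S_r}(y)\le\mu_r(y)+\zeta_r\quad\text{for every pair }y.$$
Replacing each $\mu_{S_r}$ by $\mu_r$ in the lemma thus loses at most $2(T+1)n^{-3}\le1$ in expectation.

**Step 2: total growth.** Define
$$\eta_r(q)=\operatorname*{avg}_{u\in[q]_r}\mu_r(q,u),\qquad \eta^*(q)=\max_r\eta_r(q),$$
$$g(q)=\sum_{r=0}^T\ \operatorname*{avg}_{u\in[q]_r}\big(\mu_r-\mu_{r-1}\big)(q,u).$$
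Comparing $U_r$ with the candidate $U_{r-1}$ gives
$$\kappa\,\mathbb E_{\nu_r}(\mu_r-\mu_{r-1})\le\dim U_{r-1}-\dim U_r.$$
Summing over $r$ yields
$$\sum_qg(q)\le Z:=n^2/\kappa. \tag{4}$$
Also, averaging the triangle inequality over a third point of the class gives
$$\mu_r(q,u)\le\eta_r(q)+\eta_r(u)\qquad\text{for }u\in[q]_r. \tag{5}$$

**Step 3: reduction to $\eta^*$.** A redrawn partner is uniform in the new class. By (3), the terms $\mu_r(x_r)$ contribute at most $\frac{\ln n}{n}\sum_q\eta^*(q)$ in expectation.

Now consider the terms $\mu_{r-1}(x_{r-1})$. An ordered pair in a class $X$ of time $r-1$ has probability $1/(n|X|)$. If the pair is separated at time $r$, then one of its members $q$ satisfies $|[q]_r|\le|X|/2$. The expected contribution at $r$ is hence at most $\frac2n\sum\eta_{r-1}(q)$, summed over the states whose class at least halves at $r$. This happens to each state at most $\log_2n$ times.

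The expectation in the lemma is therefore at most
$$1+\frac{\ln n+2\log_2n}{n}\sum_q\eta^*(q). \tag{6}$$

**Step 4: bounds within a level.** Let $\lambda=\exp\sqrt{\ln n\ln\ln n}$ and $J=\lfloor\log_\lambda n\rfloor$. A class has *level* $\ell\in\{0,\dots,J\}$ if its size lies in $(n/\lambda^{\ell+1},\,n/\lambda^\ell]$.

Let $b_\ell(q)$ be the first time $r$ with $|[q]_r|\le n/\lambda^\ell$. All members of that class have the same value of $b_\ell$. Put $y_\ell(q)=\eta_{b_\ell(q)}(q)$, or $0$ if there is no such time, and let $Y_\ell=\sum_qy_\ell(q)$.

Suppose $X=[q]_r$ has level $\ell$, and let $b=b_\ell(q)$. For $b\le\tau\le r$, the class $[q]_\tau$ contains $X$ and has size at most $\lambda|X|$. The increments $\mu_\tau-\mu_{\tau-1}$ are nonnegative, so
$$\eta_r(q)\le\operatorname*{avg}_{u\in X}\mu_b(q,u)+\lambda g(q).$$
We bound the first term in two ways, by enlarging $X$ to $[q]_b$ and by applying (5) at time $b$:
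$$\eta_r(q)\le\lambda y_\ell(q)+\lambda g(q), \tag{7}$$
$$\eta_r(q)\le y_\ell(q)+\operatorname*{avg}_{u\in X}y_\ell(u)+\lambda g(q). \tag{8}$$

**Step 5: passing between levels.** If $b_{\ell+1}(q)=b_\ell(q)$, then $y_{\ell+1}(q)=y_\ell(q)$. The other states for which $b_{\ell+1}$ is defined are partitioned into classes $C=[q]_\tau$, where $\tau=b_{\ell+1}(q)$. The preceding class $X_C=[q]_{\tau-1}$ has level $\ell$.

For $q\in C$, the definition of $g$ and (5) give
$$y_{\ell+1}(q)\le\operatorname*{avg}_{u\in C}\mu_{\tau-1}(q,u)+g(q)\le\eta_{\tau-1}(q)+\operatorname*{avg}_{u\in C}\eta_{\tau-1}(u)+g(q).$$
Sum over $C$ and apply (8):
$$\sum_{q\in C}y_{\ell+1}(q)\le\sum_{q\in C}\big(2y_\ell(q)+3\lambda g(q)\big)+2\,\frac{|C|}{|X_C|}\sum_{u\in X_C}y_\ell(u).$$

Fix $u$, and consider the classes $C$ with $u\in X_C$. At most one contains $u$. The others created at time $\tau$ are disjoint subsets of $[u]_{\tau-1}\setminus[u]_\tau$. By (3), the sum of $|C|/|X_C|$ over all these classes is at most $1+\ln n$. Together with (4), this gives
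$$Y_{\ell+1}\le(4+2\ln n)\,Y_\ell+3\lambda Z.$$

Since $b_0(q)=0$ and $\mu_{-1}=0$, we have $Y_0\le Z$. By induction, $Y_\ell\le3\lambda Z(5+2\ln n)^\ell$. Now (7) yields
$$\sum_q\eta^*(q)\le\lambda\sum_{\ell=0}^JY_\ell+\lambda Z\le4(J+1)\lambda^2(5+2\ln n)^JZ=e^{O(\sqrt{\ln n\ln\ln n})}\,Z.$$
Substituting this and $Z=4n^2\ln n/j$ into (6) proves the lemma. ∎

### Proof of Lemma 4

First, for a uniform state $q$, the sequence $(q,\pi_{rs}(q))_r$ is distributed as a probe. Indeed, the pivot is initially uniform in $[q]_0$, and it stays as long as it remains in the class. When it leaves at time $r$, all earlier pivots lie outside $[q]_r$. The event specifying those pivots is invariant under permutations of $[q]_r$, so the new pivot is conditionally uniform. This probe is independent of $x^1,\dots,x^m$.

We pass from $\mathcal T_{r-1}$ to $\mathcal T_r$ one operation at a time, defining intermediate tables by the formulas of Definition 7:

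1. Remove from each $v^c$ the terms of the renamed states.
2. Remove the probes that change, in decreasing order of index.
3. Insert their new values, in increasing order of index.
4. Add the new terms of the renamed states.

Recall that the rank of an edge set, meaning the size of a spanning forest, equals the dimension of the span of its vectors $e_u-e_v$.

*Probe operations.* When probe $l$ is removed, probes $1,\dots,l-1$ are present with their old values. By Kruskal's rule, probe $l$ contributes exactly $h=\mu_S(x^l_{r-1})$ edges to $F_i$, where $S=\sum_{l'<l}H(x^{l'}_{r-1})$. Deleting edges from a graph never evicts a surviving edge from its minimum spanning forest. So $h$ edges leave $F_i$, at most $h$ enter, and the number of components grows by at most $h$.

A component that splits into $z\ge2$ parts affects at most $z\le2(z-1)$ entries of each $\sigma_i^c$. Thus each of these vectors changes in at most $2h$ entries. Insertion is the reverse operation, with the values at time $r$.

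By Lemma 3 with $j=l-1$, the expected sum of all these numbers $h$ is at most $\sum_{l\le m}\Gamma n/l=\tilde O(\Gamma n)$. This proves the bound for $F_i$. Since $A$ has $\tilde O(d)$ rows, probe operations cause $\tilde O(\Gamma nd)$ entry changes in expectation.

*Term operations.* Adding or removing the term of $q$, with pivot $u$, changes $\sigma_i^c$ by $\pm A_{cq}(e_q-e_u)N_iR_i$. Let $S$ be the sum of the spaces $H$ of all $m$ probes present. After contracting the components of $G_i$, the edges $\{qw,uw\}$ for $w\in\Sigma^i$ have rank $\mu_S(q,u)$. Loops contribute zero to $(e_q-e_u)N_iR_i$, and the other edges touch at most $2\mu_S(q,u)$ components. So at most this many entries change, for each of the $O(\log n)$ rows with $A_{cq}\neq0$.

Apply Lemma 3 with $j=m$ to the pivot probe, and multiply by $n$ to sum over its owners. Term operations cause $O(\log n)\cdot n\cdot\Gamma n/(m+1)=\tilde O(\Gamma nd)$ entry changes in expectation. ∎

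### Proof of Lemma 5

We first express layer $i$ in terms of layer $i-1$. The *children* of the edge labeled $(l,w)$ are the $k$ edges labeled $(l,wa)$. If $(l,w)$ is not in $F_{i-1}$, its endpoints are joined by a path, possibly empty, of edges with smaller labels. Applying $a$ joins the endpoints of $(l,wa)$ by a walk with smaller labels, so $(l,wa)\notin F_i$. Hence $F_i$ is the minimum spanning forest of the children of $F_{i-1}$.

Similarly, every letter maps a component of $G_{i-1}$ into a component of $G_i$. Thus $R_{i-1}M_iR_i=M_iR_i$, and
$$\sigma_i^c=(\sigma_{i-1}^cM_i)\,R_i. \tag{9}$$

For each $i\ge1$, keep a minimum spanning forest structure on the children of $F_{i-1}$. For $i=0$, keep one on the probe edges. For each pair $(i,c)$, keep a dynamic forest on $F_i$ with vertex values $\sigma^c_{i-1}M_i$, or $v^c$ if $i=0$. It reports the sum of the values in a component and the least state of that component. By (9), these determine $\sigma_i^c$.

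A refresh processes the layers in order, and all rows $c$ in parallel.

- Each changed edge of $F_{i-1}$ causes $k$ deletions or insertions in the structure for $F_i$. Deletions are applied first.
- Each changed entry of $\sigma^c_{i-1}$ changes at most $k$ vertex values at layer $i$. Changes to the same vertex are combined by sorting.
- Call a vertex *touched* if its value changes or it is an endpoint of a changed edge of $F_i$. A component without touched vertices is unaffected. Querying the touched vertices before and after updating the dynamic forest therefore finds all changes to $\sigma_i^c$.

Only net changes are passed to the next layer. They are determined by the two tables, so they are independent of the internal random choices of the data structures. Each layer has depth $\tilde O(1)$ w.h.p.

Suppose $f_i$ forest edges and $h_i$ vector entries change at layer $i$. The expected amortized work at layer $i\ge1$ is
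$$\tilde O\big(skf_{i-1}+df_i+kh_{i-1}+d\big).$$
At layer $0$ it is $\tilde O(df_0+d)$, plus $\tilde O(1)$ per changed probe or pivot. By (3), the latter terms total $\tilde O(n)$ in expectation.

Skipping intermediate tables cannot increase the total number of changes. Lemma 4 therefore bounds the expected work of all refreshes by $\tilde O(\Gamma knd)$ per layer. The initial build is the same computation with $f_i\le n$ and $h_i=\tilde O(nd)$. There are $s+1$ layers and $d=s^2$, which gives the claim. ∎

### Proof of Lemma 6

Define the *ideal execution* to have the correct pivots in every round, and to choose its slow rounds by the rule in the lemma. Its schedule and its functions $\bar\pi$ depend only on $\prec$ and the probes. Its deviation vectors (2) are therefore independent of $A$. W.h.p., the conclusion of Lemma 2 holds and the decoder is correct on all these vectors. On that event, we show by induction that the algorithm follows the ideal execution.

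Consider round $r$, with $t=(r-1)s$. Probes have changed only in slow rounds, so the stored table uses the pairs $x^l_{r-1}$. The test in line 1 succeeds exactly when $\pi_t$ is constant on the components of $G_s$. By (1), this means that every probe pair is $\sim_{t+s}$-related, that is, no probe changes at $r$.

In that case $R_s\pi_t=\pi_t$, and
$$\sigma_s^c\pi_t=v^cN_s\pi_t=\sum_qA_{cq}\big(\phi_t(q)-\phi_t(\bar\pi(q))\big)=(A\Delta)_c.$$
By Lemma 2, $\Delta(q)=0$ exactly when $q\sim_{rs}\bar\pi(q)$. Since $\bar\pi(q)$ is least in an earlier class of $q$, this is equivalent to $\pi_{rs}(q)=\bar\pi(q)$. The round is thus slow exactly under the stated condition.

A slow round is correct by Lemma 1. In a fast round, states outside the support of $\Delta$ have kept the pivot $\bar\pi(q)$ throughout. The support is a union of $\sim_{rs}$-classes. By Lemma 2, two of its states are $\sim_{rs}$-related exactly when they agree in both $\bar\pi$ and $\Delta$. Line 2 therefore computes $\pi_{rs}$. ∎

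### Proof of Theorem 1

**Work.** We first analyze the ideal execution, on the event that every state is renamed $O(\log n)$ times. It stops by round $T$. The field, $\prec$, $\xi$, $A$, $\pi_0$ and the lists of incoming transitions are prepared with work $\tilde O(kn)$ and depth $\tilde O(1)$.

For each single step, take $W$ to be the set renamed by the preceding single step or fast round, and take $W=Q$ at time $0$. Each state lies in $O(\log n)$ such sets, so single steps cost $\tilde O(kn)$ in total.

For line 1, we maintain the numbers $\sigma^c_s\pi$ for the current pivots $\pi$. We also maintain the number of edges of $F_s$ whose endpoints have different pivots. Each change to the table costs $\tilde O(1)$ additional work. Each renaming costs $\tilde O(d)$, plus a scan of the incident edges of $F_s$. An edge is scanned $O(\log n)$ times during each stay in $F_s$. By Lemma 4, the expected total is $\tilde O(\Gamma nd)$.

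A probe that changes has a renamed member. We find such probes through an index from states to probes, inspecting each value of a probe $O(\log n)$ times. Decoding and grouping cost $\tilde O(d)$ per round. With Lemma 5, the expected total work is $\tilde O(\Gamma kns^3)$.

**Depth.** Every slow round is caused by a probe change, or by more than $d$ renamings since the previous refresh. By (3), applied to the probes and the pivots, the expected number of slow rounds is at most
$$m\ln n+\frac{n\ln n}{d}=\tilde O(n/s^2).$$
A slow round has depth $\tilde O(s)$, and a fast round has depth $\tilde O(1)$. Since $s\le n/s$, the total, including initialization, is $\tilde O(n/s)$.

**Verification.** Save the pivot sets after every round by path copying. When the algorithm stops, replay all rounds concurrently. The replay of round $r$ starts from the version saved after round $r-1$ and performs $s$ single steps. Its first set $W$ consists of the states renamed in round $r-1$, or is $Q$ if $r=1$. Accept if every replay has the same net renamings as the recorded round, and the last round has none.

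Single steps never err. By induction on $r$, acceptance therefore implies that every saved version is correct, and then the last one represents $\sim$. For a correct run, the replays have total work $\tilde O(kn)$ and depth $\tilde O(s)$.

The replays also list each state's successive pivots, with the exact times at which they change. Take this list as the state's label. Then $\operatorname{sep}(p,q)$ is the first time at which the pivots of $p$ and $q$ differ.

**Amplification.** By Lemmas 1 and 6 and Markov's inequality, with probability at least $1/2$ a run finishes and is accepted within a sufficiently large constant multiple of the bounds above. Start $O(\log n)$ independent runs in parallel, stop any that exceeds these budgets, and output an accepted one. If none is accepted, repeat. The output is always correct, and w.h.p. the first attempt succeeds. ∎

### Proof of Corollary 1

Take $s=\lfloor n^{\alpha/4}\rfloor$ in Theorem 1. On $kn^\alpha$ processors, the time is
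$$\tilde O\big(\Gamma n^{1-\alpha}s^3+n/s\big)=n^{1-\alpha/4+o(1)}.$$
The quotient automaton is read off from the pivots. Its unreachable states can be removed w.h.p. with work $\tilde O(kn)$ and depth $n^{1/2+o(1)}$, using the single-source reachability algorithm of Jambulapati et al. (2019). This is within the stated time because $\alpha\le2$. To test two DFAs for equivalence, apply Theorem 1 to their disjoint union and compare the pivots of the two initial states. ∎
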